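\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}


\begin{document}

\title[Boundary regularity for a damped Stokes-Lam\'e system]{A short proof of boundary regularity for a damped Stokes-Lam\'e system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bucci's theorem on the traces of the fluid velocity in a linear Stokes-Lam\'e system with a fixed, smooth interface and boundary dissipation. The interface stress is reflected to negative times, and the Stokes problem driven by it is solved on the whole time axis by the Fourier transform. What remains of the velocity is a free Stokes flow, whose initial value inherits the fractional regularity of the data. All three assertions of the theorem are read off from this splitting. The argument also enlarges the range of integrability exponents for the trace of the acceleration.
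\end{abstract}

\maketitle

\section{Introduction}

We study a linear model of an elastic solid immersed in a viscous incompressible fluid, namely system \eqref{e:fsi} below. The interface is fixed, and the transmission condition on it contains a dissipative term. For this fluid-structure interaction (FSI), Bucci \cite[Theorem~1.2]{bucci} established three properties of the fluid velocity $u$ on the interface. Its trace is the sum of a part with an integrable singularity at $t=0$ and a part that belongs to every $L^p$, $p<\infty$, in time. The second part improves when the initial state is slightly more regular. For smoother initial states, the trace of $u_t$ is integrable. These are the trace estimates required by the linear-quadratic theory of Acquistapace, Lasiecka and Bucci \cite{abl}. Our purpose is to give a simpler proof of them.

The proof in \cite{bucci} writes $u$ as $e^{tA}u_0$ plus a convolution with the interface stress $h$, where $A$ is the Stokes operator. It then treats each assertion separately. It uses the mapping properties of the Neumann map into domains of fractional powers of $A$, the identification of those domains with Sobolev spaces, maximal regularity, and the anisotropic regularity theory of parabolic problems with nonhomogeneous boundary data. For $u_t$, the convolution is differentiated in two different ways, and the results are interpolated between a Sobolev space and the dual of another.

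One source of this work is that the convolution starts from rest while $h(0)$ need not vanish. It therefore has an initial layer of its own, even for smooth data. We choose a splitting that avoids this. We reflect $h$ to negative times, solve the Stokes problem on the whole time axis, and call the result $u_2$. There is now no initial condition, so Plancherel's theorem and one resolvent estimate give all the regularity of $u_2$. The remainder is a free Stokes flow $u_1=e^{tA}\xi$. If the initial state belongs to the domain of the generator $\cA$ of the coupled system, then $u$ and $u_2$ are both $C^1$ up to $t=0$, and this forces $\xi\in\cD(A)$. By interpolation,
\[
y_0\in\cD(\cA^\alpha)\quad\Longrightarrow\quad \xi\in\cD(A^\alpha),\qquad 0\le\alpha\le1 .
\]
The estimates for $u_1$ then come from the spectral theorem.

None of the four tools of \cite{bucci} listed above is needed. The only regularity theorem we quote is the classical $H^2$ estimate for the \emph{stationary} Stokes system, and it serves only for the spatial exponent in \eqref{e:ii}.

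\subsection{Bibliographical comments}
The functional setting goes back to Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{bglt}. For the undamped model, singular estimates were obtained by Lasiecka and Tuffaha \cite{lt}, and trace theorems of the present type by Bucci and Lasiecka \cite{bl10,bl11}. The dissipation identity for the damped model is due to Avalos and Triggiani \cite{at}. Bucci derived from it the regularity of the interface stress \cite[Proposition~2.4]{bucci}. Our Proposition~\ref{p:stress} is a whole-line form of that result, and we include its short proof, which follows hers.

Treating a parabolic problem by a Fourier-Laplace transform in time and norms that depend on a parameter is a classical method; see Agranovich and Vishik \cite{av} and Lions and Magenes \cite[Chapter~4]{lm}, and Shibata and Shimizu \cite{ss} for the Stokes system. It is also standard to extend the data in time and then correct the initial value with the semigroup. Our contribution is the use of these devices in Proposition~\ref{p:split}, which reduces the three assertions to one statement.

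\subsection{The PDE problem. Main result}
Let $\Omega_s$ and $\Omega$ be smooth bounded domains in $\R^d$, $d=2,3$, with $\overline\Omega_s\subset\Omega$. The solid occupies $\Omega_s$ and the fluid occupies the domain $\Omega_f=\Omega\setminus\overline\Omega_s$. Put $\Gamma_s=\partial\Omega_s$ and $\Gamma_f=\partial\Omega$, and let $\nu$ be the unit normal pointing out of $\Omega_f$. Given $a_1,a_2>0$, the velocity $u$, the pressure $p$ and the displacement $w$ satisfy
\begin{equation}\label{e:fsi}
\begin{cases}
u_t-\dv\epsilon(u)+\nabla p=0,\quad \dv u=0 & \text{in }(0,\infty)\times\Omega_f,\\
w_{tt}-\dv\sigma(w)+a_1w=0 & \text{in }(0,\infty)\times\Omega_s,\\
u=0 & \text{on }(0,\infty)\times\Gamma_f,\\
\epsilon(u)\cdot\nu-p\nu=\sigma(w)\cdot\nu & \text{on }(0,\infty)\times\Gamma_s,\\
w_t-a_2\,\sigma(w)\cdot\nu=u & \text{on }(0,\infty)\times\Gamma_s,\\
(u,w,w_t)|_{t=0}=y_0=(u_0,w_0,w_1).
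\end{cases}
\end{equation}
Here $\epsilon(w)=\frac12(\nabla w+\nabla w^{T})$ and $\sigma(w)=\lambda(\dv w)I+2\mu\epsilon(w)$, with $\mu>0$ and $d\lambda+2\mu>0$. All function spaces consist of vector fields. We set
\begin{align*}
\cH&=\{u\in L^2(\Omega_f):\ \dv u=0,\ u\cdot\nu|_{\Gamma_f}=0\},\\
V&=\{u\in H^1(\Omega_f):\ \dv u=0,\ u|_{\Gamma_f}=0\},\\
Y&=\cH\times H^1(\Omega_s)\times L^2(\Omega_s).
\end{align*}
System \eqref{e:fsi} defines a contraction semigroup $e^{t\cA}$ on $Y$; see Section~\ref{ss:prelim}. We write $\cD(\cA^\alpha)$ for $\cD((-\cA)^\alpha)$. With $\Sigma_s=(0,T)\times\Gamma_s$, we put
\[
H^{a,b}(\Sigma_s)=L^2(0,T;H^a(\Gamma_s))\cap H^b(0,T;L^2(\Gamma_s)).
\]

\begin{theorem}\label{t:main}
Let $a_1,a_2>0$ and $(u,w,w_t)=e^{t\cA}y_0$. There is a splitting $u=u_1+u_2$, linear in $y_0\in Y$, such that the following assertions hold for every $T>0$. Each membership is continuous with respect to $y_0$.

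\smallskip\noindent
{\bf i)} There are $C,\eta>0$ such that, for $y_0\in Y$ and $0\le\delta<3/4$,
\begin{gather}
\|u_1(t)\|_{L^2(\Gamma_s)}\le \frac{Ce^{-\eta t}}{t^{1/4+\delta}}\,\|y_0\|_Y\qquad\text{for all }t>0,\label{e:ia}\\
u_2|_{\Gamma_s}\in L^p(0,T;L^2(\Gamma_s))\qquad\text{for all }1\le p<\infty.\label{e:ib}
\end{gather}
Hence $u|_{\Gamma_s}\in L^{q}(0,T;L^2(\Gamma_s))+L^p(0,T;L^2(\Gamma_s))$ for $1\le q<4$ and $1\le p<\infty$.

\smallskip\noindent
{\bf ii)} If $y_0\in\cD(\cA^\varepsilon)$ with $0<\varepsilon<1$, then
\begin{equation}\label{e:ii}
u_2|_{\Gamma_s}\in H^{1+\varepsilon/2,\,1/2+\varepsilon}(\Sigma_s)\subset H^{1+\varepsilon/2,\,1/2+\varepsilon/4}(\Sigma_s)\subset C([0,T];L^2(\Gamma_s)).
\end{equation}

\smallskip\noindent
{\bf iii)} If $y_0\in\cD(\cA^{1-\theta})$ with $0<\theta<1/2$, and $0\le r\le 1/2-\theta$, then
\begin{equation}\label{e:iiia}
u_t|_{\Gamma_s}\in L^q(0,T;H^r(\Gamma_s))\qquad\text{for }1\le q<\frac{4}{1+4\theta+2r}.
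\end{equation}
In particular, for $0<\delta\le 3/2-2\theta$,
\begin{equation}\label{e:iiib}
u_t|_{\Gamma_s}\in L^q(0,T;H^{1/2-\theta-\delta}(\Gamma_s))\qquad\text{for }1\le q<\frac{2}{2-\delta},
\end{equation}
and $u_t|_{\Gamma_s}\in L^q(0,T;L^2(\Gamma_s))$ for $1\le q<4/(3+2\theta)$.
\end{theorem}

This contains \cite[Theorem~1.2]{bucci}. The improvements are the value $\delta=0$ in \eqref{e:ia}, the time exponent $1/2+\varepsilon$ in \eqref{e:ii}, and the range of $q$ in \eqref{e:iiia}. The statement in \cite{bucci} does not specify the range of $\delta$ in \eqref{e:iiib}; the proof there requires $0<\delta\le1/2-\theta$. Proposition~\ref{p:sharp} shows that our larger range cannot be extended. The conclusions of \cite{bucci} for the particular splitting used there also follow from our argument; see Remark~\ref{r:old}.

\subsection{Outline of the paper}
Sections~\ref{ss:prelim}--\ref{ss:proof} contain the complete proof of Theorem~\ref{t:main}. Section~\ref{ss:compl} gives the two complements just mentioned, which the proof does not use. Section~\ref{s:control} records the control-theoretic form of the estimates.

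\section{Trace regularity results}

\subsection{Preliminaries: function spaces and semigroup formulation}\label{ss:prelim}
We complexify all spaces. The $L^2$ inner products on $\Omega_f$, $\Omega_s$ and $\Gamma_s$ are $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|_f$ is the norm of $L^2(\Omega_f)$. We write $\gamma$ for the trace on $\Gamma_s$, and omit it inside $\langle\cdot,\cdot\rangle$. We abbreviate $U^r=H^r(\Gamma_s)$, with norm $|\cdot|_r$, and $U=U^0$. By Korn's inequality,
\[
(u,\phi)_V=(\epsilon(u),\epsilon(\phi))_f,\qquad (w,\psi)_W=(\sigma(w),\epsilon(\psi))_s+a_1(w,\psi)_s
\]
are equivalent inner products on $V$ and on $W=H^1(\Omega_s)$. We give $Y=\cH\times W\times L^2(\Omega_s)$ the product norm.

The space $V$ is dense in $\cH$. The Stokes operator $A$ is the negative definite self-adjoint operator in $\cH$ associated with $(\cdot,\cdot)_V$. Thus $v\in\cD(A)$ and $Av=f$ mean that $v\in V$, $f\in\cH$ and $(f,\phi)_f+(v,\phi)_V=0$ for all $\phi\in V$. Moreover $\|\phi\|_V=|(-A)^{1/2}\phi|_f$.

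We use three classical facts.

\smallskip\noindent
\emph{Trace inequality.} For $\phi\in V$ and $0\le r\le1/2$,
\begin{equation}\label{e:trace}
|\gamma\phi|_r\le C\,|\phi|_f^{1/2-r}\,\|\phi\|_V^{1/2+r}.
\end{equation}
The cases $r=0$ and $r=1/2$ are the usual trace inequalities, and the others follow from $|g|_r\le C|g|_0^{1-2r}|g|_{1/2}^{2r}$.

\smallskip\noindent
\emph{Stationary $H^2$ estimate.} Let $f\in L^2(\Omega_f)$ and $g\in U^{1/2}$. If $v\in V$ satisfies $(v,\phi)_V=(f,\phi)_f+\langle g,\phi\rangle$ for all $\phi\in V$, then
\begin{equation}\label{e:H2}
\|v\|_{H^2(\Omega_f)}\le C\big(|f|_f+|g|_{1/2}\big).
\end{equation}
See \cite[Chapter~IV]{bf} for the Dirichlet and the stress boundary conditions, which are here imposed on disjoint components of the boundary; see also \cite{saito}.

\smallskip\noindent
\emph{Interpolation.} If $G$ generates a contraction semigroup on a Hilbert space $X$, then $\cD((-G)^\alpha)=[X,\cD(G)]_\alpha$ for $0<\alpha<1$; see \cite{lions} or \cite[Chapter~4]{lunardi}. We also use the standard interpolation of Sobolev spaces and, for a Hilbert space $X$, the embeddings
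\begin{equation}\label{e:sobolev}
H^{1/2-\kappa}(\R;X)\subset L^{1/\kappa}(\R;X),\qquad H^{1/2+\kappa}(\R;X)\subset C_b(\R;X),\qquad 0<\kappa\le\tfrac12 .
\end{equation}

\smallskip
We now write the generator $\cA$ of \cite{bucci} in variational form. A triple $y=(u,w,z)\in V\times W\times W$ belongs to $\cD(\cA)$ if there are $f\in\cH$ and $k\in L^2(\Omega_s)$ such that, with $h=a_2^{-1}(\gamma z-\gamma u)$,
\begin{equation}\label{e:gen}
(f,\phi)_f+(u,\phi)_V=\langle h,\phi\rangle,\qquad (k,\psi)_s+(w,\psi)_W=-\langle h,\psi\rangle
\end{equation}
for all $\phi\in V$ and $\psi\in W$. Then $\cA y=(f,z,k)$. The second identity says that $k=\dv\sigma(w)-a_1w$ and $\sigma(w)\cdot\nu=h$. Taking $\phi=u$ and $\psi=z$ gives
\begin{equation}\label{e:diss}
-\operatorname{Re}(\cA y,y)_Y=\|u\|_V^2+a_2|h|_0^2 .
\end{equation}
The equation $y-\cA y=(F_1,F_2,F_3)$ amounts to $w=z+F_2$ and
\begin{multline*}
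(u,\phi)_f+(u,\phi)_V+(z,\psi)_s+(z,\psi)_W+a_2^{-1}\langle z-u,\psi-\phi\rangle\\
=(F_1,\phi)_f-(F_2,\psi)_W+(F_3,\psi)_s ,
\end{multline*}
a coercive problem for $(u,z)\in V\times W$. By the Lax-Milgram and Lumer-Phillips theorems, $\cA$ generates a contraction semigroup. We denote by $\|\cdot\|_\alpha$ the graph norm of $\cD(\cA^\alpha)$, with $\|\cdot\|_0=\|\cdot\|_Y$.

\subsection{Boundary regularity of the normal stress}
For $y_0\in\cD(\cA)$, let $h(t)=\sigma(w(t))\cdot\nu$ be the stress along $y(t)=e^{t\cA}y_0$. Define
\[
g(t)=e^{-|t|}\,h(|t|),\qquad t\in\R .
\]

\begin{proposition}\label{p:stress}
The linear map $y_0\mapsto g$ extends continuously to $Y$, and
\[
\|g\|_{H^\alpha(\R;U)}+\|g\|_{L^2(\R;U^{\alpha/2})}\le C\|y_0\|_\alpha,\qquad 0\le\alpha\le1 .
\]
\end{proposition}

\begin{proof}
Let $y_0\in\cD(\cA)$. Integrating \eqref{e:diss} in time, we get
\[
2a_2\int_0^\infty|h|_0^2\,dt\le\|y_0\|_Y^2,
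\]
which gives the extension and the case $\alpha=0$. Apply this inequality to the initial state $b^{-1}(e^{b\cA}y_0-y_0)$, $b>0$, whose norm is at most $\|\cA y_0\|_Y$. It bounds the difference quotients of $h$, so that $\|h\|_{H^1(0,\infty;U)}\le C\|y_0\|_1$. By \eqref{e:diss} and the definition of $\cA$, we also have
\[
|h(t)|_{1/2}\le C\big(\|u(t)\|_V+\|w_t(t)\|_W\big)\le C\|y(t)\|_1\le C\|y_0\|_1 .
\]
Even reflection preserves $H^1$, so the case $\alpha=1$ follows. The other cases follow by interpolation.
\end{proof}

\subsection{The Stokes flow on the whole time axis}
Let $\zeta=1+i\tau$ with $\tau\in\R$, and let $g\in U$. By the Lax-Milgram theorem there is a unique $v=R(\zeta)g\in V$ such that
\begin{equation}\label{e:res}
\zeta(v,\phi)_f+(v,\phi)_V=\langle g,\phi\rangle\qquad\text{for all }\phi\in V .
\end{equation}

\begin{lemma}\label{l:res}
For $0\le r\le1/2$, with $C$ independent of $\tau$,
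\begin{gather}
|\zeta|^{3/4}|v|_f+|\zeta|^{1/4}\|v\|_V+|\zeta|^{(1-r)/2}|\gamma v|_r\le C|g|_0,\label{e:res1}\\
|\gamma v|_{1+r}\le C\big(|g|_r+|\zeta|^{r/2}|g|_0\big)\qquad\text{if }g\in U^r.\label{e:res2}
\end{gather}
\end{lemma}

\begin{proof}
Put $E=(|\zeta||v|_f^2+\|v\|_V^2)^{1/2}$. The real and imaginary parts of \eqref{e:res} with $\phi=v$, and the trace inequality \eqref{e:trace}, give respectively
\begin{equation}\label{e:E}
E^2\le2|\langle g,v\rangle|,\qquad |\gamma v|_r\le C|\zeta|^{r/2-1/4}E .
\end{equation}
Taking $r=0$ we find $E\le C|\zeta|^{-1/4}|g|_0$, and \eqref{e:res1} follows.

Let $\Delta$ be the Laplace-Beltrami operator of $\Gamma_s$, acting componentwise, and put $\Lambda=(|\zeta|-\Delta)^{1/2}$. Since $|\zeta|\ge1$, the norm $|\Lambda^rg|_0$ is equivalent to $|g|_r+|\zeta|^{r/2}|g|_0$, uniformly in $\tau$. The second inequality in \eqref{e:E} thus gives $|\Lambda^{1/2}\gamma v|_0\le CE$, and the first then gives
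\[
|\gamma v|_{1/2}\le CE\le C|\Lambda^{-1/2}g|_0 .
\]
If $g\in U^{1/2}$, then \eqref{e:H2} with $f=-\zeta v$, together with \eqref{e:res1}, gives
\[
|\gamma v|_{3/2}\le C\big(|\zeta|^{1/4}|g|_0+|g|_{1/2}\big)\le C|\Lambda^{1/2}g|_0 .
\]
In an eigenbasis of $\Delta$ the norms $|\Lambda^{a}g|_0$ are weighted $\ell^2$ norms, so they interpolate with constant one. Interpolating the last two bounds with parameter $1/2+r$, we obtain $|\gamma v|_{1+r}\le C|\Lambda^rg|_0$. This is \eqref{e:res2}.
\end{proof}

Now let $g$ be the function of Proposition~\ref{p:stress}, and let $\hat g(\tau)=\int_\R e^{-i\tau t}g(t)\,dt$ be its Fourier transform. The splitting in Theorem~\ref{t:main} is defined by
\begin{equation}\label{e:def}
\hat v(\tau)=R(1+i\tau)\,\hat g(\tau),\qquad u_2(t)=e^tv(t),\qquad u_1=u-u_2 .
\end{equation}

\begin{proposition}\label{p:split}
Let $0\le\alpha\le1$, $0\le r\le1/2$ and $y_0\in\cD(\cA^\alpha)$. Then
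\begin{equation}\label{e:v}
\|\gamma v\|_{H^{\alpha+(1-r)/2}(\R;U^r)}+\|\gamma v\|_{L^2(\R;U^{1+\alpha/2})}\le C\|y_0\|_\alpha .
\end{equation}
Moreover $u_1(t)=e^{tA}\xi$ for $t\ge0$, where $\xi=u_0-v(0)$ satisfies
\begin{equation}\label{e:xi}
|(-A)^\alpha\xi|_f\le C\|y_0\|_\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Multiply \eqref{e:res1} by $|\zeta|^\alpha$, and take $r=\alpha/2$ in \eqref{e:res2}. Plancherel's theorem and Proposition~\ref{p:stress} then give \eqref{e:v}, as well as
\begin{equation}\label{e:interior}
\|v\|_{H^{\alpha+3/4}(\R;\cH)}+\|v\|_{H^{\alpha+1/4}(\R;V)}\le C\|y_0\|_\alpha .
\end{equation}
By \eqref{e:interior} with $\alpha=0$ and \eqref{e:sobolev}, the maps $y_0\mapsto\xi$ and $y_0\mapsto u_1(t)$ are bounded from $Y$ to $\cH$.

Suppose that $y_0\in\cD(\cA)$. By \eqref{e:interior} with $\alpha=1$, we have $v\in C^1(\R;\cH)\cap C(\R;V)$ and $|v(0)|_f+|v'(0)|_f\le C\|y_0\|_1$. Inverting the Fourier transform in \eqref{e:res}, and using $e^tg(t)=h(t)$ for $t\ge0$, we find
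\[
(u_2'(t),\phi)_f+(u_2(t),\phi)_V=\langle h(t),\phi\rangle\qquad\text{for all }t\ge0,\ \phi\in V .
\]
By \eqref{e:gen}, the function $u\in C^1([0,\infty);\cH)$ satisfies the same identity. Subtracting, we see that $u_1(t)\in\cD(A)$ and $u_1'(t)=Au_1(t)$ for every $t\ge0$, \emph{including $t=0$}. Hence $u_1(t)=e^{tA}\xi$, and
\[
|A\xi|_f=|u'(0)-v(0)-v'(0)|_f\le C\|y_0\|_1 .
\]
The formula for $u_1$ extends to all $y_0\in Y$ by density. Finally, $y_0\mapsto\xi$ is bounded from $Y$ to $\cH$ and from $\cD(\cA)$ to $\cD(A)$, so \eqref{e:xi} follows by interpolation.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:proof}
Choose $\eta>0$ with $-A\ge4\eta$. By the spectral theorem, $\|(-A)^\beta e^{tA}\|\le C_\beta t^{-\beta}e^{-2\eta t}$ for $\beta\ge0$. Inserting this in \eqref{e:trace}, we get, for $\phi\in\cH$, $t>0$ and $0\le r\le1/2$,
\begin{equation}\label{e:free}
|\gamma(-A)^\beta e^{tA}\phi|_r\le C\,t^{-\beta-1/4-r/2}\,e^{-2\eta t}\,|\phi|_f .
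\end{equation}
On $(0,T)$ the factor $e^t$ is harmless, so $\gamma u_2$ satisfies the bounds \eqref{e:v} there.

\smallskip\noindent
{\bf i)} Take $\alpha=\beta=r=0$. Then \eqref{e:free} and \eqref{e:xi} give \eqref{e:ia}, since $t^\delta e^{-\eta t}$ is bounded. By \eqref{e:v} we have $\gamma u_2\in H^{1/2}(0,T;U)$, and \eqref{e:ib} follows from \eqref{e:sobolev}.

\smallskip\noindent
{\bf ii)} This is \eqref{e:v} with $\alpha=\varepsilon$ and $r=0$.

\smallskip\noindent
{\bf iii)} Take $\alpha=1-\theta$ and put $\kappa=\theta+r/2$, so that $0<\kappa<1/2$. By \eqref{e:v} and \eqref{e:sobolev},
\[
(\gamma u_2)'\in H^{1/2-\kappa}(0,T;U^r)\subset L^{1/\kappa}(0,T;U^r).
\]
Since $u_1'(t)=-(-A)^\theta e^{tA}(-A)^{1-\theta}\xi$, estimates \eqref{e:free} and \eqref{e:xi} give
\[
|\gamma u_1'(t)|_r\le C\,t^{-1/4-\kappa}\,\|y_0\|_{1-\theta} .
\]
Both terms belong to $L^q(0,T;U^r)$ when $q(1/4+\kappa)<1$, with norm at most $C\|y_0\|_{1-\theta}$. This is \eqref{e:iiia}.

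If $0<\delta\le1/2-\theta$, take $r=1/2-\theta-\delta$. The bound on $q$ in \eqref{e:iiia} becomes $2/(1+\theta-\delta)$, which exceeds $2/(2-\delta)$. If $1/2-\theta<\delta\le3/2-2\theta$, take $r=0$ and note that $2/(2-\delta)\le4/(1+4\theta)$. This proves \eqref{e:iiib}, and the last assertion is the case $\delta=1/2-\theta$.
\qed

\subsection{Two complements}\label{ss:compl}

\begin{remark}\label{r:old}
The splitting used in the proof in \cite{bucci} is $u=e^{tA}u_0+\tilde u_2$. It is obtained by replacing $g$ in \eqref{e:def} with $\tilde g=\mathbf 1_{(0,\infty)}g$. Indeed, the resulting function $\tilde v\in L^2(\R;V)\cap H^1(\R;V')$ solves the homogeneous equation for $t<0$. So $|\tilde v|_f$ is nonincreasing and square integrable on $(-\infty,0]$, and therefore vanishes there. Hence $e^t\tilde v$ is the Stokes flow with stress $h$ and initial value $0$, which is $\tilde u_2$.

Let $y_0\in\cD(\cA^\varepsilon)$ with $0\le\varepsilon<1$. Multiplication by $\mathbf 1_{(0,\infty)}$ is bounded on $H^\beta(\R;U)$ for $0\le\beta<1/2$ \cite[Chapter~1, Section~11]{lm}. Thus $\tilde g\in H^{\varepsilon/4}(\R;U)\cap L^2(\R;U^{\varepsilon/2})$, and Lemma~\ref{l:res} with Plancherel's theorem gives
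\[
\gamma\tilde u_2\in H^{1+\varepsilon/2,\,1/2+\varepsilon/4}(\Sigma_s).
\]
Together with \eqref{e:free} for $\phi=u_0$, this proves i) and ii) for that splitting, with the exponents of \cite{bucci}. Assertion iii) does not involve the splitting.
\end{remark}

The next result shows that, for $r=0$, the range of $q$ in \eqref{e:iiia} is optimal except possibly for its endpoint. It also shows that \eqref{e:iiib}, with continuity in $y_0$, fails for $3/2-2\theta<\delta<2$.

\begin{proposition}\label{p:sharp}
Let $0<\theta<1/2$, $m\ge0$, $T>0$ and $q>4/(1+4\theta)$. There is no constant $C$ such that $\|\gamma u_t\|_{L^q(0,T;U^{-m})}\le C\|y_0\|_{1-\theta}$ for all $y_0\in\cD(\cA)$.
\end{proposition}

\begin{proof}
Let $\rho$ be the signed distance to $\Gamma_s$. Near $\Gamma_s$ put $X=(\partial_2\rho,-\partial_1\rho)$, with a third component $0$ if $d=3$. Then $\dv X=0$, $X\cdot\nabla\rho=0$ and $\gamma X\neq0$. Choose smooth fields $w_*$, $z_*$ on $\overline\Omega_s$ such that
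\[
w_*=0,\qquad \sigma(w_*)\cdot\nu=\epsilon(X)\cdot\nu,\qquad z_*=X+a_2\,\epsilon(X)\cdot\nu\qquad\text{on }\Gamma_s .
\]
This is possible because, when $\gamma w_*=0$, the stress $\mu\partial_\nu w_*+(\lambda+\mu)(\partial_\nu w_*\cdot\nu)\nu$ is an invertible function of $\partial_\nu w_*$. Let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$. For large $n$, the state $y_0=\chi(n\rho)(X,w_*,z_*)$ belongs to $\cD(\cA)$; in \eqref{e:gen}, $f$ is the orthogonal projection of $\dv\epsilon(u_0)$ onto $\cH$. Since $w_*=O(|\rho|)$, we have $\|y_0\|_0\le Cn^{-1/2}$ and $\|y_0\|_1\le Cn^{3/2}$. Hence $\|y_0\|_{1-\theta}\le Cn^{3/2-2\theta}$.

Suppose the estimate holds. Using also \eqref{e:ia} with $\delta=0$ and \eqref{e:ib} with $p=4$, we get, for $0<b<T$,
\begin{align*}
|\gamma X|_{-m}&\le\frac1b\int_0^b|\gamma u|_{-m}\,dt+\int_0^b|\gamma u_t|_{-m}\,dt\\
&\le C\big(b^{-1/4}n^{-1/2}+b^{1-1/q}n^{3/2-2\theta}\big).
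\end{align*}
For $b=Mn^{-2}$ the right side is $C(M^{-1/4}+M^{1-1/q}n^{2/q-1/2-2\theta})$, and the power of $n$ is negative. Letting $n\to\infty$ and then $M\to\infty$ gives $\gamma X=0$, a contradiction.
\end{proof}

\section{Application to optimal boundary control}\label{s:control}
In \cite[Section~3]{bucci} the trace estimates are applied to the linear-quadratic problem for \eqref{e:fsi}, with a control added to the stress balance on $\Gamma_s$. We check that the splitting \eqref{e:def} serves the same purpose.

The control operator $\cB$ has adjoint $\cB^*(u,w,z)=\gamma u$. Let $J(u,w,z)=(u,-w,z)$. For $y,\tilde y\in\cD(\cA)$, the identities \eqref{e:gen} give
\[
(\cA y,J\tilde y)_Y=-(u,\tilde u)_V-(z,\tilde w)_W-(w,\tilde z)_W-a_2\langle h,\tilde h\rangle .
\]
This form is Hermitian, so $J\cA J\subset\cA^*$. Both operators are generators, and hence they are equal. For $x\in\cD(\cA^*)$ and $y_0=Jx$ we therefore have
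\[
\cB^*e^{t\cA^*}x=F(t)x+G(t)x,\qquad F(t)x=\gamma u_1(t),\quad G(t)x=\gamma u_2(t).
\]
By Theorem~\ref{t:main}, $\|F(t)\|_{\mathcal L(Y,U)}\le Ct^{-1/4}e^{-\eta t}$. The map $x\mapsto G(\cdot)x$ is bounded from $Y$ to $L^p(0,T;U)$ for $1\le p<\infty$, and from $\cD((\cA^*)^{\varepsilon})$ to $C([0,T];U)$ for $0<\varepsilon<1$. For $0<\theta<1/2$, the map $x\mapsto\frac{d}{dt}\cB^*e^{t\cA^*}x$ is bounded from $\cD((\cA^*)^{1-\theta})$ to $L^q(0,T;U)$ when $1\le q<4/(1+4\theta)$.

These are the bounds on $\cB^*e^{t\cA^*}$ required in \cite[Assumptions~1.4]{abl}; see also \cite[Assumptions~1.4]{ab}. The remaining hypotheses of that theory, exponential stability and a condition on the observation operator, do not depend on the splitting. For these we refer to \cite{at,bucci}.

\end{document}
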